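\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bp}{\mathbf{p}}

\title{Four minimax regimes for testing the diffusion coefficient of a scalar
diffusion with unknown bounded drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests on the constant diffusion coefficient of a one-dimensional
stochastic differential equation, observed $n$ times with step $\Delta$. The
drift is an unknown bounded function of the state. Neither smoothness nor
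recurrence is assumed. For $\Delta\le(\log n)^{-C}$, we prove that the minimax
separation rate is, up to logarithmic factors,
\[
\max\Big\{n^{-1/2},\ (\Delta/n)^{2/5},\ (\Delta^2/n)^{3/8},\
(\Delta^3/n)^{4/11}\Big\}.
\]
The lower bound also holds for a fixed step, where it gives $n^{-4/11}$ up to
logarithms. For bounded drifts, this answers a question of Melnykova,
Reynaud-Bouret and Samson. The loss that they observe beyond $\Delta=n^{-1/2}$
can be avoided, but a different loss, which starts at $\Delta=n^{-1/4}$,
affects every test.
\end{abstract}

\section{Introduction}

A diffusion model splits an observed motion into a force and a noise. When the
path is recorded continuously, the noise level is read from the quadratic
variation, whatever the force. When it is recorded at discrete times, the two
effects are partly confounded. This paper measures how much accuracy on the
noise level is lost in this way.

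We work with the Stochastic Differential Equation (SDE)
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+\sigma\,dW_t,\qquad X_0=x_0\in\R,
\end{equation}
where $\sigma>0$ is constant and $b$ is an unknown measurable function with
$\|b\|_\infty\le K$. The bound $K$ is known. From
$X_0,X_\Delta,\dots,X_{n\Delta}$, we want to decide between
\[
H_0:\ \sigma^2=\sigma_0^2\qquad\text{and}\qquad
H_1:\ \sigma^2\ge\sigma_0^2(1+\rho).
\]
After rescaling, $K$, $\Delta$ and $\sigma_0$ matter only through
$\delta=K^2\Delta/\sigma_0^2$.

\citet{MRS} construct tests with non-asymptotic error bounds. For a known drift
depending only on time, their separation $\rho$ has order $n^{-1/2}$ for every
$\Delta$. Their Proposition 4 treats a drift depending on the state, and with
the centering $A=0$ it covers all drifts bounded by $K$. It guarantees a
separation of order $n^{-1/2}+t+\delta/t$, where $t$ is a tuning parameter,
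hence $n^{-1/2}+\sqrt\delta$ at best. The authors note a strong loss for
$\Delta\gg n^{-1/2}$, and ask in their conclusion whether it is minimax or
comes from their method.

Other approaches to a coarse step need more structure. For ergodic diffusions
with smooth parametric coefficients, the condition $n\Delta^2\to0$ of
\citet{FZ} was weakened to $n\Delta^p\to0$, for any $p$, by \citet{Kessler}.
At a fixed step, the coefficients are identified by the invariant law and an
eigenpair of the transition operator \citep{HST}. This leads to nonparametric
estimators for stationary reflected diffusions \citep{GHR,Chorowski,Nickl}. In
particular, \citet{Chorowski} allows a bounded measurable drift. In these works
the process keeps returning to the same region, so the drift can be learned.
In \eqref{eq:sde} it may be transient and meet new values of $b$ all the time.
This is closer to the normal means model with bounded unknown means, where the
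variance can only be estimated at a logarithmic rate \citep{Kotekal}. We know
of no earlier determination of the minimax rate for \eqref{eq:sde}.

Our first contribution is a lower bound. For $\delta\le1$ and up to
logarithmic factors, no test separates the hypotheses below
\begin{equation}\label{eq:rate}
r=\max_{1\le k\le4}r_k,\qquad
r_k=\Big(\frac{\delta^{k-1}}{n}\Big)^{k/(3k-1)}.
\end{equation}
Here is a heuristic explanation, with $K=\sigma_0=1$. A potential that
oscillates with amplitude and wavelength $a$ has a bounded derivative, and it
slows the diffusion down \citep{LJ}. Coarsely sampled data display the slowed
coefficient \citep{PS}. If two random potentials have the same moments up to
order $k-1$, their slowing effects differ by $a^k$, and a change of $\sigma^2$
can compensate for this. To tell them apart, one looks for $k$ observations in
a common interval of length $a$. Under a positive drift this occurs about
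$n(a/\Delta)^{k-1}$ times, and each occurrence carries information $a^{2k}$.
The total information is of order one when $a^k=r_k$.

This heuristic suggests infinitely many regimes, with exponents tending to
$1/3$. Our second contribution shows that there are only four. For
$\delta\le(\log n)^{-C}$, we construct an estimator and a test that attain $r$
up to logarithmic factors. The reason is that a pair of close observations,
combined with the increments that precede them, also carries information on
the slowing effect. From order five on, pairs are more useful than $k$-tuples.

Several tools come from functional estimation. Lower bounds from many small
random bumps and from moment matching are classical \citep{BM,LNS}. For the
variance in regression, \citet{AL} match moments for clusters of close design
points, and glue local priors with weights whose squares sum to one. Our priors
are of the same kind. Haar expansions of nonlinear functionals are used by
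\citet{KP}, and truncated higher-order $U$-statistics by \citet{RLTV}.
Recovering two coefficients from two solutions of a Kolmogorov equation is also
a familiar idea \citep{HST,CR}. What is specific here is the dependence of the
data, the cancellations needed at order four, and the removal of all higher
orders.

Section \ref{sec:rate} states the results. Section \ref{sec:lower} proves the
lower bound and Section \ref{sec:upper} constructs the test. Section
\ref{sec:concl} lists what remains open. Technical lemmas are proved in the
Appendix.

\section{Separation rate for a one-dimensional SDE}\label{sec:rate}

\subsection{Lower and upper bounds}

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $\rho^*$ be the infimum of the
$\rho>0$ for which some test has Type I error at most $\alpha$ under $H_0$ and
Type II error at most $\beta$ under $H_1$, for all $b$ with
$\|b\|_\infty\le K$. We write $L=\lceil\log n\rceil$.

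\begin{theorem}[Lower bound for all tests]\label{thm:lower}
There is a universal constant $C$ such that, for $n\ge n_0(\alpha,\beta)$ and
$0<\delta\le1$,
\[
\rho^*\ge L^{-C}r.
\]
This remains true if $b$ is known to be positive and infinitely differentiable
(with no bound on its derivatives).
\end{theorem}

\begin{theorem}[Test with unknown bounded drift]\label{thm:upper}
There are universal constants $C$ and $n_0$ such that, for $n\ge n_0$ and
$0<\delta\le L^{-C}$, some estimator $\hat\sigma^2$ satisfies
\[
\PP_{\sigma,b}\big(|\hat\sigma^2/\sigma^2-1|>L^Cr\big)\le 1/L
\qquad\text{for all }\sigma\ge\sigma_0,\ \|b\|_\infty\le K.
\]
For $n\ge n_0(\alpha,\beta)$, the test that rejects $H_0$ when
$\hat\sigma^2>\sigma_0^2(1+L^Cr)$ has level $\alpha$, and its Type II error is
at most $\beta$ for $\rho=3L^Cr$. Hence $\rho^*\le3L^Cr$.
\end{theorem}

\paragraph{Study of the rate \eqref{eq:rate}}
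Let $\delta=n^{-\gamma}$ with $\gamma>0$. Up to logarithmic factors, the
theorems give
\[
\begin{array}{c|cccc}
\gamma&[\frac14,\infty)&[\frac1{14},\frac14]&[\frac1{30},\frac1{14}]
&(0,\frac1{30}]\\[3pt]\hline
\rho^*&n^{-1/2}&n^{-2(1+\gamma)/5}&n^{-3(1+2\gamma)/8}&n^{-4(1+3\gamma)/11}
\end{array}
\]
At $\gamma=1/4$, for instance, the guarantee $n^{-1/2}+\sqrt\delta$ has order
$n^{-1/8}$, while the minimax rate is $n^{-1/2}$. For $\gamma<1/52$, the fifth
term $r_5$ exceeds $r$ by a power of $n$. Theorem \ref{thm:upper} therefore
shows that Theorem \ref{thm:lower} cannot be extended to $k=5$.

\paragraph{Notations}
We replace $X_t$ by $(X_{t\Delta}-x_0)/(\sigma_0\sqrt\Delta)$. The step is then
$1$, the process starts from $0$, its squared diffusion coefficient is
$\theta=\sigma^2/\sigma_0^2$, and its drift is bounded by $\eps=\sqrt\delta$.
The sample size is always large. The letters $c,C$ denote positive universal
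constants. We write $x\lesssim y$ for $|x|\le L^Cy$, and $x\gtrsim y$ for
$x\ge L^{-C}y$. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every
$A$, uniformly in the parameters. The density of $\mathcal N(0,t)$ is $\phi_t$,
and $\phi=\phi_1$. The norm $\|\cdot\|_{\rm Lip}$ is the supremum norm plus the
Lipschitz constant.

\subsection{Preliminary results on the transition density}

For a small measurable function $\eta=(\eta_1,\eta_2):\R\to\R^2$, consider the
diffusion with speed density $1+\eta_1$ and scale density $1+\eta_2$, that is,
with generator
\[
f\mapsto\frac1{2(1+\eta_1)}\Big(\frac{f'}{1+\eta_2}\Big)'.
\]
Let $q^\eta_t(x,y)$ be its symmetric transition density with respect to
$(1+\eta_1(y))dy$.

\begin{lemma}\label{lem:kernel}
Assume $\|\eta\|_\infty\le L^{-3}$.
\begin{itemize}
\item[(a)] For $t\ge1$, the function $(x,y)\mapsto q_t^\eta(x,y)-\phi_t(y-x)$
has norm $\|\cdot\|_{\rm Lip}$ at most $C\|\eta\|_\infty$.
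\item[(b)] For $|y-x|\le2L$, we have $q_1^\eta(x,y)/\phi(y-x)=1+O(1/L)$. For
$0\le p\le4$, the $p$-th derivative of this ratio with respect to
$\eta\in L^\infty$ is given by a kernel in $p$ variables $u_1,\dots,u_p$. The
kernel is $\lesssim1$. It is Lipschitz in $(y,u_1,\dots,u_p)$, with constant
$\lesssim1$, on each region where the order of $x,y,u_1,\dots,u_p$ is fixed.
\end{itemize}
\end{lemma}

The proof, in the Appendix, rests on an explicit series for $q_t^\eta$.

\section{Lower bound for all tests}\label{sec:lower}

The bound $\rho^*\gtrsim r_1$ is the usual one. With a constant drift, the
Kullback divergence between $\theta=1+\rho$ and $\theta=1$ is at most
$n\rho^2/4$.

Now fix $k\in\{2,3,4\}$. Replacing $\eps$ by $\eps L^{-5}$ shrinks the model
and changes $r$ by a logarithmic factor, so we assume $\eps\le L^{-5}$. We also
assume $n\eps^{4k}\ge1$, since otherwise $r_k\le r_1$. Set
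\begin{equation}\label{eq:h}
h=L^{-C_1}(n\eps^{k+1})^{-1/(3k-1)},\qquad a=c_1\eps h,\qquad\lambda=h/\eps,
\end{equation}
with $c_1$ small and $C_1$ large. Then $a\le h\le\lambda\le L^{-C_1}$. The
constants hidden in $\lesssim$ below do not depend on $C_1$, which is chosen
last.

\subsection{Random drifts with matched moments}

Take a smooth $\psi\ge0$ supported in $[-1,1]$ with
$\sum_{j\in\mathbb Z}\psi^k(u-j)=1$. Take smooth $\zeta_-,\zeta_+\ge0$
supported in $[-3,-2]$ and $[2,3]$, with $\int\zeta_\pm^3=1$. Define
\[
A_-(y)=-\psi(y)\int_{-\infty}^y\psi^3,\qquad
A_+(y)=-\psi(y)\int_y^\infty\psi^3,\qquad
\Psi=(\psi,A_-,A_+,\zeta_-,\zeta_+).
\]
Equip the cube $[-1,1]^5$, with coordinates $w_0,\dots,w_4$, with the uniform
probability. Monomials are linearly independent, so there is a polynomial $P$
orthogonal to all monomials of degree at most $k+1$, with the following
exceptions. For every $k$, $\int Pw_0^k=1$. For $k=4$, we also require
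\[
\int Pw_1w_3^3=\int Pw_2w_4^3=1,\qquad
\int Pw_3^2w_4^2=-c_*,\qquad
c_*=\frac{(\int\psi^2)^2}{2\int\zeta_-^2\int\zeta_+^2}.
\]
Let $s_*=1/(2\|P\|_\infty)$. Given numbers $s_j\in[0,s_*]$, let
$(\omega_j)_{j\in\mathbb Z}$ be independent, with densities $1+s_jP$ on the
cube. Put
\[
g(u)=a\sum_j\omega_j\cdot\Psi(u/h-j),\qquad 1+\eta_1=1-g,\qquad
1+\eta_2(u)=\frac{1-a^k\sum_js_j\psi^k(u/h-j)}{1-g(u)}.
\]
Suppose that all $s_j$ equal $s$. The diffusion with speed density
$(1+\eta_1(u))e^{\eps u/2}$ and scale density $(1+\eta_2(u))e^{-\eps u/2}$ is
then our SDE, with
\[
\theta_s=\frac1{1-sa^k},\qquad
b=\theta_s\Big(\frac\eps4-\frac{g'}{2(1-g)}\Big).
\]
For $c_1$ small, $b$ is smooth and $\eps/8\le b\le\eps$. Let $\PP_s$ be the law
of the observations, averaged over $\omega$. We have $\theta_0=1$ and
$\theta_{s_*}-1\ge s_*a^k=s_*c_1^kL^{-kC_1}r_k$. It is therefore enough to
prove
\begin{equation}\label{eq:goal}
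\|\PP_0-\PP_{s_*}\|_{TV}\le C/L.
\end{equation}
The separate parameters $s_j$ serve to split the derivative in $s$ into local
pieces. All derivatives are evaluated at $s_j\equiv s$.

Let $\mathcal E_j$ denote integration over the $\omega_{j'}$ with
$|j'-j|\le6$. These variables and $s_j$ affect $\eta$ only on the \emph{cell}
$I_j=[(j-9)h,(j+9)h]$. Write $\xi=\eta\one_{I_j}$ and
$\mathcal D_jY=\partial_{s_j}(\mathcal E_jY)$. This derivative acts both on the
law of $\omega_j$ and on $\eta_2$.

\begin{lemma}\label{lem:moments}
\begin{itemize}
\item[(a)] If $Y$ is a product of at most $L+3$ factors of the form
$\xi_1(u)$, $\xi_2(u)$ or $1+\xi_1(u)$, then $\mathcal D_jY\lesssim a^k$.
\item[(b)] If $Y$ is a polynomial of degree less than $k$ in the values of
$\xi_1$, then $\mathcal D_jY=0$.
\item[(c)] For all $u$, $\mathcal D_j\xi(u)=O(a^{k+2})$.
\item[(d)] Let $k=4$. For every $y$, the integrals of
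$\mathcal D_j[\xi_1(y)\xi(u)]$ over $u<y$ and over $u>y$ are $O(a^5h)$. The
integrals of $\mathcal D_j[\xi(y)\otimes\xi(u)]$ over the half-planes
$\{u<y\}$ and $\{u>y\}$ are $O(a^5h^2)$.
\end{itemize}
\end{lemma}

See the Appendix for the proof. Part (c) expresses that the change of $\theta$
compensates for the change of prior. The last four components of $\Psi$ are
there only to obtain (d).

\subsection{Preliminary results on the likelihood}

We first make the transitions depend locally on $\eta$. Let $\chi$ be the
piecewise linear function equal to $1$ on $[-1,1]$ and to $0$ outside
$[-2,2]$. Set
\[
\eta^x(u)=\chi\Big(\frac{u-x}{2L}\Big)
\Big((1+\eta_1(u))e^{\eps(u-x)/2}-1,\ (1+\eta_2(u))e^{-\eps(u-x)/2}-1\Big).
\]
Let $p_\eta(x,\cdot)$ be the probability density proportional to
$\chi(\frac{y-x}L)(1+\eta_1^x(y))q_1^{\eta^x}(x,y)$. When $s_j\equiv s$, the
diffusion associated with $\eta^x$ and the SDE, both started at $x$, agree
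until they have moved by $2L$. So $p_\eta(x,\cdot)$ is within $Ce^{-cL^2}$ of
the true transition law in total variation. In proving \eqref{eq:goal}, we may
thus assume that $(X_i)$ is the Markov chain with kernel $p_\eta$.

Since $\|\eta^x\|_\infty\le C\eps L\le L^{-3}$, Lemma \ref{lem:kernel}(b) gives
\begin{equation}\label{eq:Phi}
p_\eta(x,y)=\chi\Big(\frac{y-x}L\Big)\phi(y-x)\,(1+\eta_1(y))\,
e^{\Phi_{x,y}(\eta)},\qquad|\Phi_{x,y}|\le1,
\end{equation}
where $\Phi_{x,y}$ depends only on the restriction of $\eta$ to $[x-4L,x+4L]$.
Its first four derivatives have kernels $\lesssim1$. They are Lipschitz in the
$u_i$, with constant $\lesssim1$, as long as the order of $x$, $y$ and the
$u_i$ is fixed. Indeed, these properties survive the affine map
$\eta\mapsto\eta^x$, the integration in $y$ that gives the normalizing
constant, and the logarithm.

Let $n_{j,i}$ be the number of points among $X_0,\dots,X_i$ that lie in $I_j$.
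We stop the chain at the first time $i$ when some $n_{j,i}$ reaches $L$, or
when some interval $[l,l+1)$, $l\in\mathbb Z$, contains more than $L^2/\eps$ of
these points. Let $\tau$ be the minimum of this time and $n$, and let
$n_j=n_{j,\tau}$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:counts}
For all $s$ and $l\ge1$, $\E_s\#\{j:n_j\ge l\}\le Cn(L^4\lambda)^{l-1}$.
Moreover $\PP_0(\tau<n)$ is negligible.
\end{lemma}

Let $\mathcal L_i=\prod_{l=1}^ip_\eta(X_{l-1},X_l)$, and define the local
scores
\[
\Xi_{j,i}=\partial_{s_j}\log\mathcal E_j\mathcal L_i .
\]
Their size depends on $n_{j,i}$ through the following nonincreasing exponent
$\kappa$:
\[
\begin{array}{c|ccccc}
&\kappa(0)&\kappa(1)&\kappa(2)&\kappa(3)&\kappa(l),\ l\ge4\\\hline
k=2&2&1&0&0&0\\
k=3&2&1&1&0&0\\
k=4&3&2&1&1&0
\end{array}
\]

\begin{prop}\label{prop:score}
For $1\le i\le\tau$, uniformly in the variables not integrated by
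$\mathcal E_j$, we have $\Xi_{j,i}\lesssim a^k\lambda^{\kappa(n_{j,i})}$. If
$X_i\notin I_j$, then also
$\Xi_{j,i}-\Xi_{j,i-1}\lesssim\eps a^k\lambda^{\kappa(n_{j,i})}$.
\end{prop}

\begin{proof}
Write $\eta=\bar\eta+\xi$. By \eqref{eq:Phi}, up to a factor that does not
depend on $\xi$, we have $\mathcal L_i=\mathsf P(\xi)F(\xi)$, where
\[
\mathsf P(\xi)=\prod_{1\le l\le i,\ X_l\in I_j}(1+\xi_1(X_l)),\qquad
F(\xi)=\exp\sum_{l=1}^i\big[\Phi_{X_{l-1},X_l}(\bar\eta+\xi)
-\Phi_{X_{l-1},X_l}(\bar\eta)\big].
\]
Since $i\le\tau$, the last sum has $\lesssim1/\eps$ nonzero terms. Hence
$F-1\lesssim\lambda a$ and $|\mathcal E_j[\mathsf PF]|\ge1/2$. For $p\le4$, the
kernel of the derivative $F^{(p)}$ and its piecewise Lipschitz constant are
$\lesssim\eps^{-p}$.

Expand $F$ at $0$ to order three. The remainder and its derivative in $s_j$ are
$\lesssim(\lambda a)^4$, so
\[
\Xi_{j,i}\lesssim\sum_{p=0}^3|\mathcal T_p|+(\lambda a)^4,\qquad
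\mathcal T_p=\mathcal D_j\big[\mathsf P(\xi)\,F^{(p)}(0)\xi^{\otimes p}\big].
\]
Lemma \ref{lem:moments}(a) and integration over $I_j^p$ give
$\mathcal T_p\lesssim a^k\lambda^p$. By (b), $\mathcal T_0=0$ if $n_{j,i}<k$.
By (c), $\mathcal T_1\lesssim\lambda a^{k+2}\le a^k\lambda^3$ if $n_{j,i}=0$.
This proves the first bound except in two cases, both with $k=4$.

If $n_{j,i}=0$, the kernel of $F''(0)$ is within $\lesssim h/\eps^2$ of a
constant on each of the two triangles of $I_j^2$. By (a) and (d),
$\mathcal T_2\lesssim\lambda^2a^4(h+a)\lesssim a^4\lambda^3$.

If $n_{j,i}=1$, let $y$ be the observation in $I_j$. The kernel of $F'(0)$ is
within $\lesssim h/\eps$ of a constant on each side of $y$ in $I_j$. Also
$\mathsf P=1+\xi_1(y)$, or $\mathsf P=1$ if this observation is $X_0$. By (a),
(c) and (d),
$\mathcal T_1\lesssim\lambda a^6+\lambda a^4(h+a)\lesssim a^4\lambda^2$.

For the second bound, multiply the $i$-th term in the exponent of $F$ by a
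complex number $z$ with $|z|\le1/\eps$. All the estimates above remain valid.
We obtain a holomorphic function of $z$ that is
$\lesssim a^k\lambda^{\kappa(n_{j,i})}$. If $X_i\notin I_j$, it equals
$\Xi_{j,i-1}$ at $0$ and $\Xi_{j,i}$ at $1$. Cauchy's estimate gives the factor
$\eps$.
\end{proof}

\subsection{Control of the Fisher information}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\mathcal I(s)$ be the Fisher information on $s$ contained in
$(X_0,\dots,X_\tau)$. By Lemma \ref{lem:counts}, the distance in
\eqref{eq:goal} is at most $\int_0^{s_*}\sqrt{\mathcal I(s)}\,ds$ plus a
negligible term. The score in $s$ is the sum of the scores in the $s_j$. This
sum is finite, because the steps of the chain are bounded.

Let $\mathcal J_l=\{j:jh\in[l,l+1)\}$. Fix a residue class $\mathcal C$ modulo
$10L$. For $l\in\mathcal C$, call \emph{block} $l$ the family of the
$\omega_{j'}$ with $j'$ at distance at most $6$ from $\mathcal J_l$. Let
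$\mathcal G$ be generated by the variables that belong to no block. Its law
does not depend on the $s_j$ with $j\in\bigcup_{l\in\mathcal C}\mathcal J_l$.
The sum of the conditional scores in these parameters, given $\mathcal G$, is
the martingale
\[
S_i=\sum_{l\in\mathcal C}\sum_{j\in\mathcal J_l}
\E_s\big[\Xi_{j,i}\mid\mathcal G,X_0,\dots,X_i\big],\qquad S_0=0.
\]
The corresponding unconditional score is $\E_s[S_\tau\mid X_0,\dots,X_\tau]$.
Summing over the $10L$ classes gives
$\mathcal I(s)\le(10L)^2\max_{\mathcal C}\E_sS_\tau^2$.

Each transition depends on $\eta$ in a window of length $8L$, so it involves at
most one block. The blocks therefore remain independent given $\mathcal G$ and
the data, and $\Xi_{j,i}$ involves only the block of $j$. Step $i$ changes the
contribution of at most one block. By \eqref{eq:Phi}, it multiplies the
conditional density of that block by $1+O(L^Ca)$. Since $a\le\eps$,
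Proposition \ref{prop:score} yields, for $i\le\tau$,
\[
S_i-S_{i-1}\lesssim a^k\sum_{j:\,X_i\in I_j}\lambda^{\kappa(n_j)}
+\eps a^k\sum_{j:\,|jh-X_{i-1}|\le5L}\lambda^{\kappa(n_j)}.
\]
The first sum has at most $19$ terms, and each $j$ appears in it for at most
$L$ values of $i$. In the second sum, the cells with $n_j=0$ contribute
$\lesssim\lambda^{\kappa(0)}/h$. There are $\lesssim1/\eps$ other cells in it,
and each appears for $\lesssim1/\eps$ values of $i$. By the Cauchy--Schwarz
inequality,
\[
\sum_{i\le\tau}(S_i-S_{i-1})^2\lesssim a^{2k}\Big(n\lambda^{2\kappa(0)-2}
+\sum_{j:\,n_j\ge1}\lambda^{2\kappa(n_j)}\Big).
\]
We take expectations and use Lemma \ref{lem:counts} and the table of $\kappa$:
\[
\mathcal I(s)\lesssim na^{2k}\Big(\lambda^{2\kappa(0)-2}
+\sum_{l=1}^k\lambda^{2\kappa(l)+l-1}\Big)\lesssim na^{2k}\lambda^{k-1}.
\]
By \eqref{eq:h}, $na^{2k}\lambda^{k-1}\le n\eps^{k+1}h^{3k-1}=L^{-C_1(3k-1)}$.
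For $C_1$ large, \eqref{eq:goal} follows.
\end{proof}

\section{Test with unknown drift}\label{sec:upper}

We now assume $\eps\le L^{-C_2}$, where $C_2$ is large and chosen last. We may
also assume $\eps\ge n^{-1/8}$, because increasing $\eps$ to this value
enlarges the model and leaves $r=n^{-1/2}$.

Let $S$ be the mean of the first $\lfloor n/2\rfloor$ squared increments. For
$\theta\ge1$, the triangle inequality and Gaussian concentration give
$|\sqrt{S/\theta}-1|\le2\eps$, except with negligible probability. We recenter
the rest of the path and divide it by $\sqrt S$. By the Markov property, it
then suffices to estimate $\theta$, with error $\lesssim r$ and failure
probability $O(L^{-2})$, from $n/2$ increments, when
\[
X_0=0,\qquad|\theta-1|\le5\eps,\qquad\|b\|_\infty\le2\eps.
\]
If $\hat\theta$ does this, we take $\hat\sigma^2=\sigma_0^2S\hat\theta$. A
superscript $0$ will denote the value of an object when $(\theta,b)=(1,0)$.
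Such objects are known.

\subsection{Independent pieces of the trajectory}

Let $R=L^3$ and $\tau_0=j_0=0$. Let $\tau_{l+1}$ be the first integer
$i>\tau_l$ with $|X_i-Rj_l|\ge R$, and let $j_{l+1}=j_l\pm1$ according to the
side of exit. For $1\le l\le l_0=\lfloor n/(RL)^2\rfloor$, the $l$-th
\emph{piece} is $(X_{\tau_l+i}-Rj_l)_{0\le i\le2R}$. Its \emph{type} is
$(j_{l-1},j_l,j_{l+1})$.

In $R^2$ steps, the process moves by $2R$ with probability at least $c$. Hence
$\E(\tau_{l+1}-\tau_l)\le CR^2$, and all pieces and types are observed before
time $n/2$ with probability $1-O(L^{-2})$. We set $\hat\theta=1$ if they are
not. In the analysis we can thus treat them as available.

\begin{lemma}\label{lem:pieces}
Up to a negligible error in total variation, the pieces are independent given
$(j_l)_{l\le l_0+1}$, and the law of a piece depends only on its type. It is
the law of $(Y_i)_{0\le i\le2R}$ under
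\[
dQ=\frac{G(Y_{2R})}{\E_\Lambda G(Y_{2R})}\,d\PP_\Lambda .
\]
Under $\PP_\Lambda$, $Y$ is a diffusion with squared coefficient $\theta$,
initial law $\Lambda$ supported in $[-L,L]$, and a drift $\tilde b$ bounded by
$2\eps$ and supported in $[-R,R]$. The function $G$ takes values in $[0,1]$ and
is supported in $[-R,R]$. Finally,
\[
\|\Lambda-\Lambda^0\|_{TV}+\|G-G^0\|_\infty\lesssim\eps,\qquad
G^0\ge1/4\ \text{ on }[-R/4,R/4].
\]
\end{lemma}

The proof is in the Appendix. Except with negligible probability,
$|X_i|\le2n\eps$ for all $i\le n/2$. So at most $n\eps$ types occur, with
probability $1-O(L^{-2})$. From now on we condition on such a sequence $(j_l)$.
Let
\[
M=\lfloor l_0/(2Ln\eps)\rfloor\gtrsim1/\eps.
\]
We arrange the pieces into \emph{groups} of $LM$ pieces of one type. At most
$l_0/2$ pieces are left over, so there are at least $n\eps$ groups. Each group
is split into $L$ \emph{batches} of $M$ pieces. Different groups have different
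laws $Q$, but share the same $\theta$.

\subsection{Preliminary results on the test statistic}

Fix a group. With the weights $f_1=1$ and $f_2=Y_1-Y_0$, define for $\iota=1,2$
\[
\Gamma_\iota(t,y)=\E_Q[f_\iota\one_{Y_t\le y}],\qquad
F_\iota=\partial_y\Gamma_\iota(R,\cdot),\qquad
J_\iota=\partial_t\Gamma_\iota(R,\cdot).
\]
Only integer times are observed, so we also introduce
\[
\tilde J_\iota=\sum_{1\le|i|\le L}\gamma_i\,\Gamma_\iota(R+i,\cdot),\qquad
\gamma_i=\frac{(-1)^{i+1}(L!)^2}{i\,(L-i)!\,(L+i)!}.
\]
These central difference weights satisfy $|\gamma_i|\le1$ and differentiate
polynomials of degree at most $2L$ exactly. Let
$Z=(F_1,F_2,\tilde J_1,\tilde J_2)$, restricted to $[0,1]$, and let $z=Z-Z^0$.

\begin{prop}\label{prop:identity}
The following holds on $[0,1]$.
\begin{itemize}
\item[(a)] $J_2F_1-J_1F_2=\frac\theta2F_1^2\,(F_2/F_1)'$.
\item[(b)] $\tilde J_\iota-J_\iota$ is uniformly negligible.
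\item[(c)] $\|Z^0\|_{\rm Lip}\lesssim1$ and $\|z\|_{\rm Lip}\lesssim\eps$.
\item[(d)] $F_1\gtrsim1$ and $J_2F_1-J_1F_2\gtrsim1$.
\end{itemize}
\end{prop}

\begin{proof}
Let $m(y)=\exp(\frac2\theta\int_0^y\tilde b)$ and
$\eta=(m-1,\frac1{\theta m}-1)$. Then $\|\eta\|_\infty\lesssim\eps$ and
$m'\lesssim\eps$. For $2\le t\le2R-1$ we have
$\partial_y\Gamma_\iota=mu_\iota v$, where
\[
u_\iota(t,y)=\E_\Lambda[f_\iota\,q^\eta_{t-1}(Y_1,y)],\qquad
v(t,y)=\frac{\int q^\eta_{2R-t}(y,x)G(x)m(x)dx}{\E_\Lambda G(Y_{2R})}.
\]

(a) These functions lie in the $L^2(m)$-domain of the generator. They satisfy
$m\partial_tu_\iota=\frac\theta2(mu_\iota')'$ and
$m\partial_tv=-\frac\theta2(mv')'$. Integrating $\partial_t(mu_\iota v)$ over
$(-\infty,y]$ gives $J_\iota=\frac\theta2m(u_\iota'v-u_\iota v')$. Hence
$J_2F_1-J_1F_2=\frac\theta2m^2v^2(u_2'u_1-u_1'u_2)$. This is the claim, since
$F_2/F_1=u_2/u_1$.

(b) The semigroup is self-adjoint on $L^2(m)$, and $u_\iota(2,\cdot)$ and $G$
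have norms $\lesssim1$. By the spectral theorem, $u_\iota$ and $v$ extend
holomorphically to $|t-R|\le R/2$, with norms $\lesssim1$. So
$\Gamma_\iota(\cdot,y)$ is holomorphic and $\lesssim1$ on this disc. On
$[R-L,R+L]$, it differs from its Taylor polynomial of degree $2L$ by
$\lesssim(2L/R)^{2L}$, which is negligible.

(c) By Girsanov's theorem and Pinsker's inequality, one step of $Y$ is within
$C\eps$ of a Brownian step in total variation. With Lemma \ref{lem:pieces}, the
laws of $(Y_i)_{i\le2R}$ under $\PP_\Lambda$ and $Q$ are within $\lesssim\eps$
of their reference values. Truncating $f_2$ at $L$ has a negligible effect, so
the same holds after weighting by $f_2$. Thus
$\Gamma_\iota-\Gamma^0_\iota\lesssim\eps$ at integer times. By Lemma
\ref{lem:kernel}(a), for $|t-R|\le L$, each of $m,u_\iota,v$ has norm
$\|\cdot\|_{\rm Lip}\lesssim1$ and is within $\lesssim\eps$ of its reference
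value in this norm. The claim follows.

(d) By (b) and (c), for $C_2$ large it suffices to treat $(\theta,b)=(1,0)$. At
time $R$ we then have $u_1=\Lambda^0*\phi_R\ge c/\sqrt R$ and $v\ge1/5$ on
$[0,1]$. Gaussian integration by parts gives $u_2=-u_1'$. Therefore
\[
\Big(\frac{F_2}{F_1}\Big)'(y)=-(\log u_1)''(y)
=\frac1R-\frac{\operatorname{Var}_{\Lambda^0}(Y_0\mid Y_R=y)}{R^2}
\ge\frac1R-\frac{L^2}{R^2}\ge\frac1{2R},
\]
and we conclude with (a).
\end{proof}

The drift does not appear in identity (a). We integrate this identity over
short intervals. Let $\ell$ be the largest number of the form $2^{-p}$ with
\begin{equation}\label{eq:ell}
\ell\le\min(1,\ nr^3\eps^{-9}).
\end{equation}
Write $y\sim y'$ if $y$ and $y'$ lie in the same dyadic subinterval of $[0,1)$
of length $\ell$. Let $\mathbb A$ denote the average over the triples $y<u<y'$
with $y\sim y'$. Their density is $6\ell^{-2}$, and each coordinate has a
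marginal density at most $3$. Define
\[
U=\mathbb A\Big[\frac{F_1(y)F_1(y')}{F_1(u)^2}(J_2F_1-J_1F_2)(u)\Big],\qquad
V=\frac3{\ell^2}\iint_{y\sim y'}\sgn(y'-y)F_1(y)F_2(y')\,dy\,dy'.
\]
Integrating (a) in $u$ and using (d), we get
\begin{equation}\label{eq:UV}
U=\theta V,\qquad V\gtrsim1 .
\end{equation}

The functional $V$ is bilinear, and we expand $U$ in a series. Let $\Pi_0$ be
the mean on $[0,1)$. For $p\ge1$, let $\Pi_p$ be the Haar projection, that is,
the difference between dyadic averaging at scales $2^{-p}$ and $2^{1-p}$. For
$\bp=(p_1,\dots,p_k)$, write $|\bp|=\sum p_i$ and $p^*=\max p_i$.

\begin{lemma}\label{lem:series}
There are a known number $T_0$ and known $k$-linear forms $T_\bp$, for $k\ge1$
and $\bp\in\mathbb N^k$, such that
\[
U=T_0+\sum_{k\ge1}\sum_{\bp\in\mathbb N^k}T_\bp(z,\dots,z)
\]
up to a negligible error. The form $T_\bp$ depends on its $i$-th argument only
through $\Pi_{p_i}$. For some $B=L^C$, its Hilbert--Schmidt norm on
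$L^2([0,1];\R^4)$ and its value satisfy
\[
\|T_\bp\|_{HS}^2\le B^k2^{|\bp|-p^*},\qquad
|T_\bp(z,\dots,z)|\le\mathsf b_\bp:=(B\eps)^k2^{-|\bp|}\times
\begin{cases}\ell&\text{if }k\ge3\text{ and }2^{-p^*}\ge\ell,\\
1&\text{otherwise.}\end{cases}
\]
\end{lemma}

The proof is in the Appendix. The factor $\ell$ is what removes the orders
$k\ge5$.

\subsection{Control of Type I and Type II errors}

We can now define the statistic. In the $i$-th batch of a group, let
$\hat Z^i$ be the empirical mean of the four signed measures
\[
f_\iota\,\delta_{Y_R}(dy)\qquad\text{and}\qquad
f_\iota\sum_{1\le|l|\le L}\gamma_l\one_{Y_{R+l}\le y}\,dy,\qquad\iota=1,2,
\]
restricted to $[0,1)$. Let $\hat z^i=\hat Z^i-Z^0$. The $\hat z^i$ are
independent with mean $z$. Since $\E_Q[f_\iota^2;Y_R\in dy]\le C\,dy$ and
$1/M\lesssim\eps$, we have, after enlarging $B$,
\begin{equation}\label{eq:second}
\E\langle\hat z^i,\varphi\rangle^2\le B\eps\|\varphi\|_2^2
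\qquad\text{for all bounded }\varphi.
\end{equation}
Let $\mathcal P$ be the set of indices with $1\le k\le L$ and $p^*\le2L$. Put
\[
\mathsf v_\bp=\frac{(B^2\eps)^k2^{|\bp|-p^*}}{n\eps},\qquad
\hat U=T_0+\sum_{\bp\in\mathcal P:\ \mathsf b_\bp^2>\mathsf v_\bp}
T_\bp(\hat z^1,\dots,\hat z^k).
\]
Let $\hat V$ be obtained from $V$ by replacing $F_1$ by its estimate from the
first batch, and $F_2$ by its estimate from the second. With a bar denoting the
average over the groups, our estimator is
\[
\hat\theta=\overline{\hat U}\big/\overline{\hat V}.
\]

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We begin with the denominator. The estimator $\hat V$ is unbiased. The kernel
of $V$ has squared Hilbert--Schmidt norm $9\ell^{-3}$, and norm $3/\ell$ as an
operator on $L^\infty$. By \eqref{eq:second},
$\operatorname{Var}\hat V\lesssim\eps\ell^{-2}+\eps^2\ell^{-3}$. There are at
least $n\eps$ independent groups, so
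\[
\operatorname{Var}\overline{\hat V}\lesssim\frac{\ell^{-2}+\eps\ell^{-3}}n
\lesssim\frac1n+\frac{\eps^{18}}{n^3r^6}+\frac{\eps^{28}}{n^4r^9}\lesssim r^2.
\]
Here we used \eqref{eq:ell}, then $r^8\ge r_3^8=\eps^{12}/n^3$ and
$r^{11}\ge r_4^{11}=\eps^{24}/n^4$.

We turn to the numerator. By independence and \eqref{eq:second},
$T_\bp(\hat z^1,\dots,\hat z^k)$ has mean $T_\bp(z,\dots,z)$ and second moment
at most $(B\eps)^k\|T_\bp\|_{HS}^2$. Its average over the groups thus has
variance at most $\mathsf v_\bp$. The sum of the $\mathsf b_\bp$ over
$\bp\notin\mathcal P$ is at most
\[
\sum_{k>L}(2B\eps)^k+2^{-2L}\sum_{k\ge1}k(2B\eps)^k\le C/n.
\]
By Minkowski's inequality,
\[
\big\|\overline{\hat U}-\overline U\big\|_{L^2}\le\frac Cn
+\sum_{\bp\in\mathcal P}\min(\mathsf b_\bp,\sqrt{\mathsf v_\bp}).
\]
There are at most $(3L)^k$ indices of length $k$ in $\mathcal P$. For $k\le4$,
we use $p^*\ge|\bp|/k$ and bound the minimum by a weighted geometric mean:
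\[
\min(\mathsf b_\bp,\sqrt{\mathsf v_\bp})\le
\mathsf b_\bp^{\frac{k-1}{3k-1}}\,\mathsf v_\bp^{\frac k{3k-1}}
\lesssim\Big(\frac{\eps^{2k-2}}n\Big)^{\frac k{3k-1}}=r_k .
\]
For $k\ge5$, either $2^{-p^*}<\ell$, or $\mathsf b_\bp$ contains the factor
$\ell$. In both cases
\[
\min(\mathsf b_\bp,\sqrt{\mathsf v_\bp})\le(\mathsf b_\bp\mathsf v_\bp)^{1/3}
\le(B\eps^{2/3})^k\Big(\frac\ell{n\eps}\Big)^{1/3}.
\]
For $C_2$ large, $3LB\eps^{2/3}\le1/2$. The total contribution of the orders
$k\ge5$ is then $\lesssim(\eps^9\ell/n)^{1/3}$, which is at most $r$ by
\eqref{eq:ell}.

By Chebyshev's inequality, $\overline{\hat U}-\overline U\lesssim r$ and
$\overline{\hat V}-\overline V\lesssim r$ with probability $1-O(L^{-2})$. By
\eqref{eq:UV}, $\overline U=\theta\overline V$ and $\overline V\gtrsim1$. Since
$r\le n^{-4/11}$, we obtain $\hat\theta-\theta\lesssim r$. This proves the
bound on $\hat\sigma^2$.

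For the test, set $x=L^Cr$, and take $n$ so large that $x<1/3$ and
$1/L\le\min(\alpha,\beta)$. Under $H_0$, rejection implies
$|\hat\sigma^2/\sigma^2-1|>x$. Under $H_1$ with $\rho=3x$, acceptance implies
the same, because $(1+3x)(1-x)>1+x$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For a scalar SDE with an unknown bounded drift, and for
$K^2\Delta/\sigma_0^2\le(\log n)^{-C}$, we have found the minimax separation
rate up to logarithmic factors. It changes form at $\Delta=n^{-1/4}$,
$n^{-1/14}$ and $n^{-1/30}$. For every step $\Delta=n^{-\gamma}$ with
$0<\gamma<1$, the guarantee of \citet{MRS} can be improved by a power of $n$.
This applies in particular when the bounded drift is known. When it is unknown
and $\gamma<1/4$, no test recovers the parametric rate.

Three questions remain. First, at a fixed step we prove only the lower bound
$n^{-4/11}(\log n)^{-C}$. Our test needs many pieces of each type, and we do
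not know whether this bound is attained. Second, the powers of $\log n$ are
large, so the test is not calibrated for practical use. Third, both proofs use
the scale function, and they do not extend directly to the determinant of a
diffusion matrix.

\appendix
\section{Appendix}

\paragraph{Proofs for the transition density}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Given $u_1,\dots,u_l$, put $u_0=x$, $u_{l+1}=y$, $e_i=\sgn(u_{i+1}-u_i)$ and
$D=\sum_{i=0}^l|u_{i+1}-u_i|$. We claim that
\begin{equation}\label{eq:series}
q_t^\eta(x,y)=\sum_{l\ge0}2^{-l}\int_{\R^l}\phi_t^{(l)}(D)
\prod_{i=1}^l\big[\eta_1(u_i)+e_{i-1}e_i\,\eta_2(u_i)\big]\,du .
\end{equation}

We first bound the terms. For a standard normal $N$,
$|\phi^{(l)}(D)|=\phi(D)|\E(D+\mathrm iN)^l|\le\phi(D)(D+\sqrt l)^l$. For
$0\le d\le|y-x|$ we have $D\ge d$, and hence
\begin{equation}\label{eq:A1}
|\phi^{(l)}(D)|\le C^l(1+d)^l\sqrt{l!}\;\phi(d)\,e^{-(D-d)^2/4}.
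\end{equation}
Suppose that some of the $u_i$ are frozen and the other $l'\ge1$ are
integrated. Use the increments $u_i-u_{i-1}$ of the free variables as
coordinates. The sum of their absolute values is at most $D$, so
\begin{equation}\label{eq:A2}
\int e^{-(D-d)^2/4}\le2^{l'}\int_0^\infty\frac{w^{l'-1}}{(l'-1)!}
e^{-(w-d)_+^2/4}dw\le\frac{C^{l'}(1+d)^{l'}}{\sqrt{l'!}}.
\end{equation}
With $d=0$ and Brownian scaling, the $l$-th term of \eqref{eq:series} is at
most $t^{-1/2}(C\|\eta\|_\infty)^l$. The series and its Laplace transform
therefore converge absolutely.

For $\mu>0$, let $f(x)=\int_0^\infty e^{-\mu^2t/2}q_t^\eta(x,y)dt$ and
$w=f'/(\mu(1+\eta_2))$. These functions are bounded, and the resolvent equation
reads
\[
f'=\mu(1+\eta_2)w,\qquad w'=\mu(1+\eta_1)f-2\delta_y/\mu .
\]
Variation of constants for $f+w$ and $f-w$ gives
\[
f(x)=\frac{e^{-\mu|y-x|}}\mu-\frac\mu2\int e^{-\mu|u-x|}
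\big[\eta_1f+\sgn(u-x)\eta_2w\big](u)\,du .
\]
The same formula holds for $w(x)$, with an extra factor $\sgn(y-x)$ in the
first term and $\sgn(u-x)$ in the integral. This system is a contraction on
$L^\infty$. Iterating it gives
\[
f(x)=\sum_{l\ge0}2^{-l}\int\frac{(-\mu)^le^{-\mu D}}\mu
\prod_{i=1}^l\big[\eta_1(u_i)+e_{i-1}e_i\eta_2(u_i)\big]du .
\]
Since $\int_0^\infty e^{-\mu^2t/2}\phi_t^{(l)}(D)dt=(-\mu)^le^{-\mu D}/\mu$ for
$D>0$, uniqueness of Laplace transforms proves \eqref{eq:series}.

Now take $t=1$ and $d=|y-x|\le2L$. By \eqref{eq:A1} and \eqref{eq:A2}, the
$l$-th term divided by $\phi(d)$ is at most $(CL^2\|\eta\|_\infty)^l$. This
gives the first claim of (b). The kernel of its $p$-th derivative is obtained
by freezing $p$ variables, in at most $l^p$ ways. It is bounded by
$l^{2p}(CL^2)^l\|\eta\|_\infty^{l-p}$, and the sum over $l\ge p$ is
$\lesssim1$.

For the Lipschitz bounds, move $x$, $y$ or a frozen variable by a small amount
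$w$, without changing the order of these points. Then $D$ changes by at most
$2w$, which is controlled by \eqref{eq:A1} with $l+1$ in place of $l$. A sign
$e_i$ changes only if an adjacent free variable lies in the interval swept.
Freezing that variable too, we again get a factor $w$ times a bound of the same
form. With $d=|y-x|$, this proves (b), since differentiating $1/\phi(y-x)$
costs a factor at most $2L$. With $d=0$ and scaling, the $l$-th term, $l\ge1$,
has Lipschitz constant at most $t^{-1}(C\|\eta\|_\infty)^l$, and it is
continuous across $x=y$. This proves (a).
\end{proof}

\paragraph{Proofs for the lower bound}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
We have $\mathcal D_jY=\mathcal E_j[\partial_{s_j}Y]+\mathcal E_j'Y$, where
$\mathcal E'_j$ is $\mathcal E_j$ with the density of $\omega_j$ replaced by
$P$. The operator $\mathcal E_j'$ kills polynomials of degree less than $k$ in
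$\omega_j$. Since $\xi_1=-g$ on $I_j$, this gives (b). In (a), the $k$-th
derivatives of $Y$ in $\omega_j$ are $O((La)^k)$, and
$\partial_{s_j}Y=O(La^k)$. Taylor's formula gives the claim.

(c) Only $\xi_2(u)$ with $|u/h-j|\le3$ needs attention. Then $g(u)$ involves
only variables integrated by $\mathcal E_j$, and they are centered because
$k\ge2$. Write $\psi_j=\psi(u/h-j)$. By the choice of $P$,
$\mathcal E'_jg(u)^l$ equals $a^k\psi_j^k$ for $l=k$, and vanishes for $l<k$
and $l=k+1$. Hence
\[
\mathcal D_j\xi_2(u)=-a^k\psi_j^k\,\mathcal E_j\frac1{1-g(u)}
+(1-sa^k)\,\mathcal E_j'\frac1{1-g(u)}
=-a^k\psi_j^k+a^k\psi_j^k+O(a^{k+2}).
\]

(d) On $I_j$, $\xi_1=-g$ and $\xi_2=g+g^2+g^3+O(a^4)$. Up to an error $O(a^5)$
supported in $I_j^2$, we thus have $\mathcal D_j[\xi_1(y)\xi_1(u)]=0$ and
\begin{align*}
\mathcal D_j[\xi_1(y)\xi_2(u)]&=-\mathcal E'_j[g(y)g(u)^3],\\
\mathcal D_j[\xi_2(y)\xi_2(u)]&=\mathcal E'_j[g(y)g(u)^3+g(y)^2g(u)^2
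+g(y)^3g(u)].
\end{align*}
Only the monomials of degree four in $\omega_j$ contribute. The supports of
$\psi$, $\zeta_-$ and $\zeta_+$ are disjoint, and $A_\pm$ vanish where $\psi$
does. In the rescaled variables $y/h-j$ and $u/h-j$, still denoted by $y$ and
$u$, we find
\begin{align*}
a^{-4}\mathcal E'_j[g(y)g(u)^3]&=\psi(y)\psi(u)^3+A_-(y)\zeta_-(u)^3
+A_+(y)\zeta_+(u)^3,\\
a^{-4}\mathcal E'_j[g(y)^2g(u)^2]&=\psi(y)^2\psi(u)^2
-c_*\big[\zeta_-(y)^2\zeta_+(u)^2+\zeta_+(y)^2\zeta_-(u)^2\big].
\end{align*}
By the definition of $A_\pm$, the first expression integrates to zero over
$u<y$ and over $u>y$, for each $y$. By the definition of $c_*$, the second
integrates to zero over the plane. It is symmetric, so it also integrates to
zero over each half-plane.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:counts}]
At most $19(n+1)$ cells are visited. A new visit to $I_j$ requires a step that
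starts within distance $2L$ of $I_j$. At most $CL^3/\eps$ such steps are made
up to time $\tau$. By \eqref{eq:Phi}, each lands in $I_j$ with conditional
probability at most $Ch$. Given $\omega$ and the path up to the first visit,
the probability of $l-1$ further visits is thus at most
$(CL^3\lambda)^{l-1}$. This proves the first claim. Taking $l=L$ and $C_1\ge5$
shows that the first stopping rule has negligible probability.

For the second rule, we may return to the SDE with $\theta=1$ and
$\eps/8\le b\le\eps$. Its Green function at $y$ is at most
$2\int_y^\infty\exp(-2\int_y^ub)\,du\le8/\eps$. After a visit to $[l,l+1)$ at
an integer time, the process spends an expected time at least $c$ in
$[l-1,l+2]$ during the next unit of time. The expected number of such visits is
therefore at most $C/\eps$, from any starting point. By the Markov property, it
exceeds $L^2/\eps$ with probability at most $e^{-cL^2}$. We apply this from the
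first visit to each of the at most $n+1$ visited intervals.
\end{proof}

\paragraph{Proofs for the test}

\begin{proof}[Proof of Lemma \ref{lem:pieces}]
Recenter space at a level $Rj$. Let $\tau$ be the first integer time with
$|X_\tau|\ge R$. Put
$\pi_\pm(y,\cdot)=\PP_y(X_\tau\in\cdot,\ \pm X_\tau\ge R)$, and let $G_\pm(y)$
be its mass. Each step is within $C\eps$ of a Brownian step in total variation,
and $\E_y\tau\le CR^2$. A coupling gives
\begin{equation}\label{eq:couple}
\|\pi_\pm(y,\cdot)-\pi^0_\pm(y,\cdot)\|_{TV}\le C\eps R^2 .
\end{equation}
Optional stopping gives $G^0_\pm(y)\ge1/4$ for $|y|\le R/4$, and hence
$G_\pm(y)\ge1/5$.

The main point is that, up to a negligible error,
\begin{equation}\label{eq:forget}
\pi_\pm(y,\cdot)=G_\pm(y)\,\pi_\pm(0,\cdot)/G_\pm(0)\qquad
\text{for }|y|\le R/4 .
\end{equation}
We treat the sign $+$. Let $\varsigma$ be the hitting time of $R$ by the
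continuous path. An exit on the right requires $\varsigma\le\tau$. On this
event, the conditional law of $X_\tau$ given the path up to $\varsigma$ depends
only on $\varsigma$ modulo $1$. It is thus enough to show that the law of
$\varsigma$ modulo $1$, restricted to $\{\varsigma\le\tau\}$, is negligibly
close to a multiple of the uniform law $\mathsf U$.

Consider the successive attempts that start when the path hits $R/2$ and end
when it next hits $0$ or $R$. The time $\varsigma$ is the end of the first
attempt that reaches $R$. We have $\varsigma\le\tau$ exactly when this attempt
starts before $\tau$. By the strong Markov property, the restricted law of
$\varsigma$ is the convolution of a sub-probability measure with the law of the
duration of a successful attempt.

Fix a constant $R_0$. That duration is a sum of independent terms, among which
are $\lfloor R/(2R_0)\rfloor$ passage times across intervals of length $R_0$,
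each conditioned on avoiding $0$. The Brownian passage time over a distance
$R_0$ has a unimodal density bounded by $C/R_0^2$. For $R_0$ large, its law
modulo $1$ is therefore within $1/4$ of $\mathsf U$ in $L^1$. As $n\to\infty$,
we have $\eps\to0$ and $R\to\infty$. By Girsanov's theorem on bounded time
intervals and a time change by $\theta$, our conditioned passage times converge
to the Brownian one in total variation, uniformly. Their laws $\nu_i$ modulo
$1$ thus satisfy $\|\nu_i-\mathsf U\|_1\le1/2$. Since
$\nu_1*\nu_2-\mathsf U=(\nu_1-\mathsf U)*(\nu_2-\mathsf U)$, the duration
modulo $1$ is within $2^{-\lfloor R/(2R_0)\rfloor}$ of $\mathsf U$. This proves
\eqref{eq:forget}.

For a given type, let $\Lambda$ be the measure $\pi_\pm(0,\cdot)$ for the
passage from $j_{l-1}$ to $j_l$, recentered at $Rj_l$, restricted to $[-L,L]$
and normalized. The restriction removes negligible mass, because a larger
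overshoot needs a step larger than $L$. Let $G$ be the function $G_\pm$ for the
passage from $j_l$ to $j_{l+1}$, and $\tilde b$ the recentered drift, both set
to zero outside $[-R,R]$. The bounds on $\Lambda$ and $G$ follow from
\eqref{eq:couple}.

A piece started in $[-L,L]$ stays in $[-R/4,R/4]$, except with probability
$Ce^{-cR}$. It then ends before the next exit, and is not affected by the
truncations. By \eqref{eq:forget} and the Markov property, the pieces and
levels can be coupled, with negligible failure probability, to the following
scheme. Draw $Y_0$ from $\Lambda$, run the diffusion until time $2R$, move to
the next level $j\pm1$ with probability $G_\pm(Y_{2R})$, and repeat with a
fresh draw. Given the levels, the joint law of this scheme factorizes over the
pieces, and the factors are the laws $Q$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:series}]
Put $\mathcal W=\tilde J_2F_1-\tilde J_1F_2$. By Proposition
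\ref{prop:identity}(b), up to a negligible error,
\[
U=\mathbb A[\mathcal W(u)]
+\mathbb A\Big[\big(F_1(y)F_1(y')-F_1(u)^2\big)
\frac{\mathcal W(u)}{F_1(u)^2}\Big].
\]
Substitute $Z=Z^0+z$ and
$F_1^{-2}=\sum_{i\ge0}(i+1)(F_1^0-F_1)^i/(F_1^0)^{i+2}$. This converges for
$C_2$ large. Collecting terms by degree gives $\sum_{k\ge0}T_k(z,\dots,z)$,
with known $k$-linear forms $T_k$. Each $T_k$ is a sum of boundedly many
averages of products. In a product, each argument is evaluated at $y$, $u$ or
$y'$, and the known coefficient is at most $L^{Ck}$. The three marginal
densities are bounded, so for some $B_1=L^C$ and every $i$,
\begin{equation}\label{eq:T1}
|T_k(\varphi_1,\dots,\varphi_k)|\le B_1^k\|\varphi_i\|_2
\prod_{i'\ne i}\|\varphi_{i'}\|_\infty .
\end{equation}
For $k\ge3$, only the second average contributes. We polarize its first factor
as $g_1(y)g_2(y')-g_1(u)g_2(u)$, where each $g_i$ is $F_1^0$ or the first
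component of an argument. Recall that $\|F_1^0\|_{\rm Lip}\lesssim1$. If all
the $\varphi_i$ are constant on the dyadic intervals of length $\ell$, then
\begin{equation}\label{eq:T2}
|T_k(\varphi_1,\dots,\varphi_k)|\le B_1^k\,\ell\prod_i\|\varphi_i\|_\infty .
\end{equation}

Set $T_\bp=T_k(\Pi_{p_1}\cdot,\dots,\Pi_{p_k}\cdot)$. Proposition
\ref{prop:identity}(c) gives $\|\Pi_pz\|_\infty\lesssim\eps2^{-p}$. With
\eqref{eq:T1} and \eqref{eq:T2}, this proves the expansion and the bound
$\mathsf b_\bp$.

For the Hilbert--Schmidt norm we use the classical device of random signs.
Suppose for instance that $p_1=p^*$. For $i\ge2$, let $\varphi_i$ be the sum,
with independent random signs, of the orthonormal Haar basis of the range of
$\Pi_{p_i}$. In each of the four components the basis functions have disjoint
supports, so $\|\varphi_i\|_\infty^2\le4\cdot2^{p_i}$. By \eqref{eq:T1},
\[
\|T_\bp\|_{HS}^2=\E\big\|T_\bp(\cdot,\varphi_2,\dots,\varphi_k)\big\|_2^2
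\le(4B_1^2)^k\,2^{|\bp|-p^*}.\qedhere
\]
\end{proof}

\end{document}
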